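\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Positional Equilibria in Generalized Cops and Robbers:\\An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Kehagias on \emph{Generalized Cops and Robbers} (GCR): for every finite graph, every number $N\geq2$ of players and every discount factor in $(0,1)$, some profile of deterministic positional strategies is a \emph{Nash Equilibrium} from all initial states. The proof labels each state with the number of turns left until capture. The labels come from an integer recursion which is monotone for an order that respects remainders modulo $N$. Neither mixed strategies nor a topological fixed point theorem is needed, and one profile serves for all discount factors. We also give a brief proof that threat strategies form an equilibrium. The main argument uses the particular payoffs of GCR. Some restriction is necessary: the original paper also asserts the theorem for arbitrary bounded payoffs, and we show that this extension fails on a graph with one edge.
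\end{abstract}

\section{Introduction\label{sec01}}

\emph{Generalized Cops and Robbers} (GCR) is the $N$-player version, due to Kehagias \cite{kehagias2018}, of the \emph{Cops and Robbers} (CR) game of \cite{nowakowski1983}. Players $P_1,\dots,P_N$ move in rotation on a finite graph, and $P_n$ chases $P_{n+1}$ while fleeing from $P_{n-1}$. Play stops at the first capture. If this occurs at time $t$ and involves a single pair, the captor gains $\gamma^t$ and the captive loses $\gamma^t$, where $\gamma\in(0,1)$.

The main result of \cite{kehagias2018} is its Theorem 3.1: there is a profile of deterministic positional strategies which is a Nash Equilibrium (NE) from every initial state. Our purpose is to prove this by elementary means, in about one page. The idea is that \emph{the time of a capture tells us who makes it}. Nobody gains by stepping onto his own pursuer. Once such moves are set aside, the captor is the player who moves last, and he is identified by the capture time modulo $N$. So all $N$ payoffs are encoded in a single integer, which we compute by a decreasing iteration.

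The proof in \cite{kehagias2018} takes a different route. It starts from Fink's theorem \cite{fink1964}, which yields a stationary equilibrium in mixed strategies through Kakutani's fixed point theorem, and then replaces each mixed action by a pure maximizer. This replacement preserves the payoff of the player who moves, but it can change the payoffs, and hence the best replies, of the others. Indeed, turn-based discounted games need not have deterministic stationary equilibria \cite{zinkevich2005}. Example \ref{ex0501} shows that this already happens under the rules of GCR if the capture payoffs are altered. Hence the remark in \cite{kehagias2018} that the theorem holds for all bounded payoffs is incorrect; what we prove is the theorem for GCR itself. For $N=2$ it also follows from zero-sum theory \cite{shapley1953}, and for $N=3$ from the reduction to a zero-sum game in the proof of \cite[Theorem 5.7]{kehagias2018}. That reduction breaks down for four players \cite[Example 6.3]{kehagias2018}, and we know of no earlier complete proof for $N\geq4$.

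Our recursion combines two old ideas. For $N=2$ it is Smith's \emph{remoteness function} \cite{smith1966}, and it amounts to the labeling algorithm for two-player pursuit games \cite{hahn2006,bonato2017,kehagias2021}. Ranking the options of an $N$-player game by remainders modulo $N$ goes back to Li's work on $N$-person Nim \cite{li1978}. What we add is a rule which merges the two and is monotone, so that it can be iterated in a game with cycles. Backward labeling is also used in \cite{alluwaym2026} to construct memoryless equilibria for undiscounted reachability and safety objectives; in that setting randomization may be unavoidable.

The plan of the paper is the following. Section \ref{sec02} fixes the rules and the notation. Section \ref{sec03} contains the main theorem and its proof. In Section \ref{sec04} we treat the non-positional equilibria of \cite{kehagias2018}. In Section \ref{sec05} we consider other pursuit games, one to which the proof extends and one for which the theorem fails. Section \ref{sec06} concludes.

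\section{Preliminaries\label{sec02}}

We fix a finite simple undirected graph $G=(V,E)$, an integer $N\geq2$ and a discount factor $\gamma\in(0,1)$. We write $[N]=\{1,\dots,N\}$ and $\overline{\mathbb{N}}=\{0,1,2,\dots\}\cup\{\infty\}$, with $1+\infty=\infty$. All congruences are modulo $N$, and they apply to finite numbers only. The game is that of \cite{kehagias2018}.

\begin{enumerate}
\item \emph{States}. A state $s=(x^1,\dots,x^N,p)\in S=V^N\times[N]$ lists the locations of the players and the player $P_p$ who moves next; $S^n$ consists of the states with $p=n$. The set $S_C$ of \emph{capture states} consists of those with $x^m=x^{m+1}$ for some $m\in[N-1]$, and $S_{NC}=S\setminus S_C$. There is also a terminal state $\overline{s}$, and $\overline{S}=S\cup\{\overline{s}\}$.

\item \emph{Moves}. At $s\in S^n\cap S_{NC}$, player $P_n$ stays in place or goes to an adjacent vertex, and the turn passes to $P_{n+1}$ (to $P_1$ if $n=N$). We identify a move with the state it produces, and write $F(s)$ for the set of these successors. For $s\in S_C\cup\{\overline{s}\}$ we put $F(s)=\{\overline{s}\}$. A \emph{play} is a sequence $s_0s_1\dots$ with $s_{t+1}\in F(s_t)$ for all $t$, and a \emph{history} is a finite initial part of a play.

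\item \emph{Strategies}. A deterministic strategy $\sigma^n$ selects a successor after each history which ends in $S^n$. It is \emph{positional} if the selection depends only on the last state. For a profile $\sigma=(\sigma^1,\dots,\sigma^N)$, $\sigma^{-n}$ denotes the strategies of the players other than $P_n$. If $\sigma$ is positional, $\sigma(s)$ denotes the state which follows $s\in\overline{S}$ under $\sigma$.

\item \emph{Payoffs}. The turn payoff $q^n(s)$ is $-1$ if $P_n$ shares a vertex with $P_{n-1}$. It is $1$ if he shares a vertex with $P_{n+1}$ but not with $P_{n-1}$. It is $0$ otherwise, and at $\overline{s}$. (There is no $P_0$ or $P_{N+1}$.) If $\sigma$ generates the play $s_0s_1\dots$, the total payoff of $P_n$ is
\[
Q^n(s_0,\sigma)=\sum_{t=0}^{\infty}\gamma^tq^n(s_t).
\]
\end{enumerate}

\noindent The game started at $s_0$ is denoted by $\Gamma_N(G|s_0)$. Only three properties of the turn payoffs will be used.

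\begin{enumerate}
\item[(Q1)] All turn payoffs vanish outside $S_C$.

\item[(Q2)] If $x^m=x^{m+1}$ for exactly one $m\in[N-1]$, then $q^m=1$, $q^{m+1}=-1$ and the remaining turn payoffs are $0$.

\item[(Q3)] If $P_n$ moves from a noncapture state onto the vertex of $P_{n-1}$, then $q^n=-1$ at the resulting state.
\end{enumerate}

\noindent For $N=3$, \cite[Section 5]{kehagias2018} sets $q^3=0$ when all three players share a vertex. Properties (Q1)--(Q3) hold under this convention too.

We will need the following standard observation.

\begin{lemma}
\label{lem0201}Let $v:\overline{S}\rightarrow\mathbb{R}$. If a play satisfies $v(s_t)\geq q^n(s_t)+\gamma v(s_{t+1})$ for all $t$, then $v(s_0)\geq\sum_{t\geq0}\gamma^tq^n(s_t)$. The same is true with both inequalities reversed.
\end{lemma}

\begin{proof}
Multiply the $t$-th inequality by $\gamma^t$ and add. The terms in $v$ telescope, and $\gamma^tv(s_t)\rightarrow0$ because $\overline{S}$ is finite.
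\end{proof}

\section{Positional Nash Equilibria\label{sec03}}

The following is \cite[Theorem 3.1]{kehagias2018} for GCR, with the addition that the profile does not depend on $\gamma$.

\begin{theorem}
\label{thm0301}For every finite graph $G$ and every $N\geq2$, there is a profile $\widehat{\sigma}$ of deterministic positional strategies such that, for every $\gamma\in(0,1)$ and with the GCR payoffs,
\begin{equation}
\forall n\in[N],\ \forall s_0\in S,\ \forall\sigma^n:\quad Q^n(s_0,\widehat{\sigma})\geq Q^n(s_0,\sigma^n,\widehat{\sigma}^{-n}).\label{eq0301}
\end{equation}
Moreover, the functions $u^n(s)=Q^n(s,\widehat{\sigma})$ satisfy
\begin{align}
\forall n,\ \forall s\in S^n:&\quad\widehat{\sigma}(s)\in\operatorname*{arg\,max}_{s'\in F(s)}\left[q^n(s)+\gamma u^n(s')\right],\label{eq0302}\\
\forall m,\ \forall s\in\overline{S}:&\quad u^m(s)=q^m(s)+\gamma u^m(\widehat{\sigma}(s)).\label{eq0303}
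\end{align}
\end{theorem}

Call a move of $P_n$ \emph{safe} if it does not put him on the vertex of $P_{n-1}$. For $s\in S_{NC}$, let $D(s)\subseteq F(s)$ be the set of safe moves. It is nonempty, since staying in place is safe. We will see that, under safe play, a move after which $t\in\overline{\mathbb{N}}$ turns remain is worth
\[
w(t)=\left\{
\begin{array}{rl}
\gamma^t & \text{if }t\equiv0,\\
-\gamma^t & \text{if }t\equiv-1,\\
0 & \text{otherwise (including }t=\infty\text{)}
\end{array}
\right.
\]
to the player who makes it. We now choose a particular way of maximizing $w$.

\begin{definition}
\label{def0302}For a nonempty finite family $a=(a_i)$ in $\overline{\mathbb{N}}$, let $B(a)$ be given by the first of these rules which applies:
\begin{enumerate}
\item the smallest $a_i$ with $a_i\equiv0$, if there is one;
\item $\infty$, if some $a_i$ is $\infty$;
\item the largest of those $a_i$ whose remainder modulo $N$ is least.
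\end{enumerate}
For $x,y\in\overline{\mathbb{N}}$, write $x\preceq y$ if either $y=\infty$, or $x\leq y<\infty$ and $x\equiv y$.
\end{definition}

\begin{lemma}
\label{lem0303}(i) $w(B(a))=\max_iw(a_i)$. \ (ii) If $a_i\preceq b_i$ for all $i$, then $B(a)\preceq B(b)$.
\end{lemma}

\begin{proof}
(i) Rule 1 selects the largest positive $w(a_i)$. If it does not apply, no $w(a_i)$ is positive. Then $w(B(a))=0$ unless all $a_i\equiv-1$, and in that case rule 3 selects the largest $a_i$, which maximizes $-\gamma^{a_i}$.

(ii) Suppose $B(b)=b_j$ is given by rule 1. Then $a_j\equiv0$, so $B(a)\equiv0$ and $B(a)\leq a_j\leq b_j$. If $B(b)$ is given by rule 2, there is nothing to prove. If it is given by rule 3, then $a_i\equiv b_i$ and $a_i\leq b_i$ for all $i$. Hence $B(a)$ and $B(b)$ are maxima over the same set of indices, and $B(a)\preceq B(b)$.
\end{proof}

\begin{lemma}
\label{lem0304}There is a function $R:S\rightarrow\overline{\mathbb{N}}$ such that
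\begin{equation}
R(s)=\left\{
\begin{array}{ll}
0 & \text{if }s\in S_C,\\
1+B\big((R(s'))_{s'\in D(s)}\big) & \text{if }s\in S_{NC}.
\end{array}
\right.\label{eq0304}
\end{equation}
\end{lemma}

\begin{proof}
Let $R_0$ be $0$ on $S_C$ and $\infty$ on $S_{NC}$. Obtain $R_{k+1}$ by substituting $R_k$ in the right side of (\ref{eq0304}). Clearly $R_1\preceq R_0$ at every state. Adding $1$ preserves $\preceq$, so Lemma \ref{lem0303}(ii) and induction give $R_{k+1}\preceq R_k$ for all $k$. Thus each sequence $R_0(s),R_1(s),\dots$ is nonincreasing in $\overline{\mathbb{N}}$, hence eventually constant. Since $S$ is finite, $R_{k+1}=R_k$ for some $k$.
\end{proof}

\medskip

\begin{proof}[Proof of Theorem \ref{thm0301}]
For each $s\in S_{NC}$, use (\ref{eq0304}) to choose $\widehat{\sigma}(s)\in D(s)$ with $R(s)=1+R(\widehat{\sigma}(s))$. This choice does not involve $\gamma$. Equation (\ref{eq0303}) holds because $\widehat{\sigma}$ is positional. Since $R$ vanishes exactly on $S_C$, play under $\widehat{\sigma}$ from any $s\in S$ reaches a capture after exactly $R(s)$ turns, and never if $R(s)=\infty$.

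To prove (\ref{eq0302}) we may assume $s\in S^n\cap S_{NC}$, since a capture state has only one successor. We claim that
\begin{equation}
\forall s'\in D(s):\quad u^n(s')=w(R(s')).\label{eq0305}
\end{equation}
Let $t=R(s')$. If $t=\infty$, both sides are $0$. Otherwise the play $s,s',\widehat{\sigma}(s'),\dots$ reaches a capture $t$ turns after $s'$, by a move of the player $P_m$ with $m\equiv n+t$. This move is safe and starts from a noncapture state, so the only capture it produces is that of $P_{m+1}$ by $P_m$. By (Q1) and (Q2), $u^n(s')$ is $\gamma^t$ if $n=m$, that is, if $t\equiv0$. It is $-\gamma^t$ if $n=m+1$, that is, if $t\equiv-1$. In all other cases it is $0$. This proves (\ref{eq0305}).

By (\ref{eq0305}) and Lemma \ref{lem0303}(i), $\widehat{\sigma}(s)$ maximizes $u^n$ over $D(s)$. An unsafe move $s'$ is no better, because $u^n(s')=-1$ by (Q3), while $w\geq-1$. Hence (\ref{eq0302}) holds.

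Finally, take any play in which all players except possibly $P_n$ follow $\widehat{\sigma}$. By (\ref{eq0302}) and (\ref{eq0303}), we have $u^n(s_t)\geq q^n(s_t)+\gamma u^n(s_{t+1})$ at every turn. Lemma \ref{lem0201} now gives (\ref{eq0301}).
\end{proof}

\medskip

The last step bounds the payoff of each individual play, so randomized deviations are not profitable either. Since $\widehat{\sigma}$ is positional and $s_0$ is arbitrary, the equilibrium is also subgame perfect.

The proof is an algorithm, and it stops after $O(|S|^2)$ rounds, where $|S|=N|V|^N$. To see this, record only the remainder of each $R_k(s)$, treating $\infty$ as a separate symbol. The record of round $k$ determines that of round $k+1$, and each entry changes at most once. So the record is constant from round $|S|$ on. At that round every finite label is at most $|S|$, and each later round which changes anything lowers the sum of the finite labels.

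\section{Non-Positional Nash Equilibria\label{sec04}}

The second existence result of \cite{kehagias2018} (Theorems 5.2 and 6.1 there) concerns \emph{threat strategies}. For completeness we include a proof; the argument is the standard one for perfect information games \cite{shapley1953,thuijsman1997}.

Fix $n$ and let the other players jointly minimize $Q^n$. This zero-sum game has a value $v_n(s)$ and a deterministic positional profile $\phi_n=(\phi_n^1,\dots,\phi_n^N)$ which is optimal from every state $s$. That is, $\phi_n^n$ guarantees $P_n$ at least $v_n(s)$, and $\phi_n^{-n}$ holds him to at most $v_n(s)$. Indeed, the right side of
\[
v_n(s)=q^n(s)+\gamma\cdot\left\{
\begin{array}{ll}
\max_{s'\in F(s)}v_n(s') & \text{if }s\in S^n,\\
\min_{s'\in F(s)}v_n(s') & \text{otherwise}
\end{array}
\right.
\]
is a contraction in the maximum norm, so these equations have a solution. If $\phi_n(s)$ attains the maximum or minimum at every $s$, both guarantees follow from Lemma \ref{lem0201}.

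Given any such optimal profiles $\phi_1,\dots,\phi_N$, the threat strategy $\widehat{\pi}^m$ is as follows. Player $P_m$ uses $\phi_m^m$ until some other player $P_n$ departs from $\phi_n^n$. At the first such departure he switches permanently to $\phi_n^m$.

\begin{theorem}
\label{thm0401}For every finite $G$, every $N\geq2$ and every $s_0\in S$, the profile $\widehat{\pi}$ is a NE of $\Gamma_N(G|s_0)$.
\end{theorem}

\begin{proof}
Suppose that a deviation by $P_n$ changes the play, and let $s^{\ast}$ be the last state before the two plays separate. The move at $s^{\ast}$ belongs to $P_n$. From $s^{\ast}$ on, the original play is consistent with $\phi_n^n$, so its continuation is worth at least $v_n(s^{\ast})$ to him. The new play is consistent with $\phi_n^{-n}$, so its continuation is worth at most $v_n(s^{\ast})$.
\end{proof}

\medskip

Threat strategies may happen to be positional; for instance, if $s_0\in S_C$ then nobody ever has a choice. Outside degenerate cases, however, an equilibrium which is not positional does exist, for a formal reason.

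\begin{theorem}
\label{thm0402}If $s_0\in S_{NC}$ and the initial vertex of $P_1$ is not isolated, then $\Gamma_N(G|s_0)$ has a deterministic NE which is not positional.
\end{theorem}

\begin{proof}
Let $h_0$ be the history in which everybody stays in place until it is first the turn of $P_1$, and let $s$ be its last state. At $s$, $P_1$ has a noncapturing move $s'\neq\widehat{\sigma}(s)$. If he is adjacent to $P_2$, then $\widehat{\sigma}$ captures and he can instead stay in place. Otherwise he has at least two moves, none of which captures.

Extend $h_0$ to a history $h$ ending in $s$ again: $P_1$ plays $s'$, the others stay, $P_1$ goes back to (or stays at) his initial vertex, and the others stay. Let $\pi^1$ agree with $\widehat{\sigma}^1$, except that it plays $s'$ after $h$. It is not positional, since it acts differently after $h_0$ and after $h$. But $h$ never occurs while $P_1$ follows $\pi^1$. So $\pi^1$ and $\widehat{\sigma}^1$ generate the same play against any strategies of the others, and $(\pi^1,\widehat{\sigma}^{-1})$ is a NE.
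\end{proof}

\section{Other Pursuit Games\label{sec05}}

In \emph{Cyclic Cops and Robbers} \cite[Section 7]{kehagias2018}, the last player also chases the first. For $N\geq3$, define this game by reading all player indices in Section \ref{sec02} modulo $N$, and allowing $m\in[N]$ in the definition of $S_C$ and in (Q2). Then (Q1)--(Q3) hold, and the proof in Section \ref{sec03} applies without change. So Theorem \ref{thm0301} is also true for the cyclic game.

On the other hand, the theorem does not extend to all bounded turn payoffs, or even to all payoffs in $[-1,1]$ which reward the pursuer and penalize the evader. The next example transfers to the present setting a known two-position game, described in \cite[Section 3.1]{gurvich2021}.

\begin{example}
\label{ex0501}\normalfont Let $G$ be a single edge, $N=2$ and $0<\varepsilon<\gamma$. Keep (Q1), but at capture states set
\[
(q^1,q^2)=\left\{
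\begin{array}{ll}
(\varepsilon,-1) & \text{if }p=2\text{ (the last move was by }P_1\text{)},\\
(1,-\varepsilon) & \text{if }p=1\text{ (the last move was by }P_2\text{)}.
\end{array}
\right.
\]
Place the players at opposite ends of the edge. Each can \emph{stay}, or \emph{cross} and end the game. So there are four deterministic positional profiles to consider. For each of them, the table names a player who gains by switching to his other strategy when the game starts on his turn.
\[
\begin{array}{ll|c|cc}
P_1 & P_2 & \text{deviator} & \text{old payoff} & \text{new payoff}\\\hline
\text{stay} & \text{stay} & P_1 & 0 & \gamma\varepsilon\\
\text{cross} & \text{stay} & P_2 & -\gamma^2 & -\gamma\varepsilon\\
\text{cross} & \text{cross} & P_1 & \gamma\varepsilon & \gamma^2\\
\text{stay} & \text{cross} & P_2 & -\gamma\varepsilon & 0
\end{array}
\]
Hence no deterministic positional profile is a NE from all initial states, and (\ref{eq0301}) fails.
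\end{example}

\section{Conclusion\label{sec06}}

In GCR, under safe play, the number of turns left until capture determines every player's payoff. A monotone recursion for this number yields a deterministic positional equilibrium, for all initial states and all discount factors at once. The same recursion solves the cyclic game, while Example \ref{ex0501} rules out an extension to arbitrary bounded payoffs. We leave open the games of \cite[Section 7]{kehagias2018} with payoffs in $\{-1,0,1\}$ in which a player has several targets or several pursuers.

\end{document}
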